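# A Short Correctness Proof for Recursive Autonomy Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the recursive autonomy identification (RAI) algorithm recovers the correct pattern from data faithful to any directed acyclic graph. The proof needs no induction on d-separation resolution. It rests on one invariant: no arrow points from a node to one of its ancestors. The result holds for every graph, every resolution and every order of testing. The original description leaves the directing rules to the literature, and we state them explicitly for graphs that still contain false edges. Two of our rules carry side conditions absent from the PC algorithm, and small counterexamples show that the claim is false if either is dropped.

## 1 INTRODUCTION

The PC algorithm [Spirtes et al., 2000] learns a Bayesian network structure by removing edges with conditional independence (CI) tests and directing the edges that remain. The RAI algorithm [Yehezkel and Lerner, 2005] directs edges after each order of tests, and uses the directions to shrink condition sets and split the problem. Its authors argue correctness by induction on d-separation resolution, the largest size of a smallest separator of a non-adjacent pair. Later work [Rohekar et al., 2018] cites the journal version [Yehezkel and Lerner, 2009] for this result. Our comparisons refer to the 2005 text, and we know of no proof by other authors.

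That argument has two gaps. It asserts that the tests of order n remove every edge whose ends can be separated by n nodes, which can fail. It also takes the soundness of edge directing from results about the true skeleton, whereas RAI directs graphs that contain false edges. With the PC directing rules used unchanged, RAI can return a wrong skeleton even when every test is answered correctly. Any proof must therefore specify the rules.

We replace the induction by following one node through the recursion. Its true parents are never discarded, so they are eventually tried as a condition set. This is the idea behind the correctness of PC. Reading an arrow as a denial of ancestry comes from the FCI algorithm and its anytime version [Spirtes et al., 2000; Spirtes, 2001]. Checking two dependencies before directing a V-structure is done in RFCI [Colombo et al., 2012] and LOCI [Wienöbst and Liśkiewicz, 2020]. The facts we use about minimal separators are also known [Tian et al., 1998; Claassen and Heskes, 2011], and we reprove them. Our contribution is to combine these ideas into a proof for RAI and to supply the counterexamples.

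Section 2 fixes notation, Section 3 states the algorithm and proves it correct, Section 4 gives the counterexamples and Section 5 discusses the scope of the result.

## 2 PRELIMINARIES

Let G be a directed acyclic graph (DAG) on a finite node set **V**. We write **Pa**(Y) for the parents of Y in G, and **An**(·) for the ancestors in G of the listed nodes, including the nodes themselves. The data is *faithful* to G if a CI test reports X ⫫ Y | **S** exactly when **S** d-separates X and Y in G. Such a *separator* **S** is *minimal* if no proper subset of it is a separator.

**Definition 1:** A *V-structure* is a triplet X→Z←Y with X and Y non-adjacent. The *pattern* of G is its skeleton, with an edge directed exactly when all DAGs having the same d-separations as G agree on its direction.

**Definition 2:** The *moral graph* M(**A**) is obtained from the subgraph of G induced on **An**(**A**) by joining nodes that have a common child and dropping directions. Thus M(**B**) is a subgraph of M(**A**) whenever **B** ⊆ **An**(**A**).

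The proof cites two classical results, both about a single known DAG.

**Moralization** [Lauritzen et al., 1990]. A set **S** d-separates X and Y if and only if it meets every path between them in M({X,Y} ∪ **S**).

**Completion** [Meek, 1995]. Start from the skeleton of G with only its V-structures directed. Applying the following rules until none applies yields the pattern.

- **M1.** If X→Z—Y and X, Y are non-adjacent, direct Z→Y.
- **M2.** If X→Z→Y and X—Y, direct X→Y.
- **M3.** If X—Z—Y, X→W←Y, Z—W and X, Y are non-adjacent, direct Z→W.

## 3 RECURSIVE AUTONOMY IDENTIFICATION

### 3.1 THE RAI ALGORITHM

All calls share one partially directed graph H, initially complete and undirected. The set **P**(Y) of *potential parents* of Y consists of the nodes X with X→Y or X—Y in the current H. Figure 1 restates the algorithm. The first call is RAI(0, **V**, ∅), and the output is the final H.

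> **RAI(n, U, U_ex)**
>
> **Exit condition.** Return if |**P**(Y)| < n−1 for all Y ∈ **U**.
>
> **A1.** For each Y ∈ **U** and each X ∈ **U**_ex with X→Y, test X ⫫ Y | **S** for the sets **S** ⊆ **P**(Y)∖{X} of size n. On finding a separator, remove the edge and record the separator as **S**_XY = **S**_YX.
>
> **A2.** Direct edges.
>
> **B1.** Proceed as in A1 for each Y ∈ **U** and each X ∈ **P**(Y) ∩ **U**.
>
> **B2.** Direct edges.
>
> **B3.** Let **D** be the nodes of **U** of lowest topological order.
>
> **B4.** Let **A**₁, …, **A**ₖ be the connected components of H restricted to **U**∖**D**.
>
> **C.** Call RAI(n+1, **A**ᵢ, **U**_ex) for each i.
>
> **D.** Call RAI(n+1, **D**, **U**_ex ∪ (**U**∖**D**)).

Figure 1: The RAI algorithm. Stages A1 and B1 are called *thinning*.

Of stage B3 we use only that every edge between **U**∖**D** and **D** is directed into **D**. Any set with this property will do. The algorithm terminates, because every call with n > |**V**| exits.

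### 3.2 DIRECTING EDGES

**Definition 3:** A node X ∈ **P**(Y) is *confirmed for Y* if thinning has found X and Y dependent given every subset of the current **P**(Y)∖{X}.

Stages A2 and B2 apply the following rules in any order. A rule changes only undirected edges.

- **R0.** Let X and Y be non-adjacent neighbors of Z ∉ **S**_XY. If Z is dependent on each of X and Y given **S**_XY, direct X→Z and Y→Z.
- **R1.** If X→Z—Y, the nodes X, Y are non-adjacent and Z ∈ **S**_XY, direct Z→Y.
- **R2.** If X→Z→Y, X—Y, and either X is confirmed for Z or Z is confirmed for Y, direct X→Y.
- **R3.** If X→W←Y, Z—W, the nodes X, Y are non-adjacent and Z ∈ **S**_XY, direct Z→W.

R0 identifies V-structures, and R1–R3 form the inductive step. The premise Z ∈ **S**_XY is implicit in PC. The two additional side conditions are the dependence check in R0 and the confirmation in R2.

We require only that no rule can direct a further edge when the run ends. This holds if each directing stage applies the rules to H exhaustively. It also holds if some of the work is left to a closing pass, as the inductive step is in the experiments of Yehezkel and Lerner [2005].

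### 3.3 CORRECTNESS

**Proposition:** For every DAG G and data faithful to G, every run of the RAI algorithm, directing edges as in Section 3.2, outputs the pattern of G.

**Proof:** We first determine which tests are performed.

**Lemma 1:** (a) In the output, every X ∈ **P**(Y) is confirmed for Y. (b) Every recorded separator is minimal.

*Proof.* The sets **P**(Y) only shrink. In any call, a potential parent X of Y ∈ **U** either lies in **U**, or lies in **U**_ex with X→Y. This is true of the first call, and the choice of **D** and the **A**ᵢ passes it to the sub-calls. So stages A1 and B1 together examine all of **P**(Y).

The calls with Y ∈ **U** form a chain of orders 0, 1, …, N, of which only the last exits. Hence, if X and a set **S** not containing X still lie in **P**(Y) after Y is thinned at order |**S**|, then X ⫫ Y | **S** has been tested and rejected. The exit condition gives |**P**(Y)| ≤ N in the output, which proves (a). The same observation, applied to the proper subsets of a recorded separator, proves (b). ∎

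**Lemma 2:** Let X and Y be distinct nodes.

(a) If Y ∉ **An**(X) and X ∉ **Pa**(Y), then X ⫫ Y | **Pa**(Y).

(b) If **S** is a minimal separator of X and Y, then **S** ⊆ **An**(X,Y). Moreover, every Z ∈ **An**(X,Y) outside **S** ∪ {X,Y} satisfies Z ⫫ X | **S** or Z ⫫ Y | **S**.

*Proof.* Put M = M({X,Y}) and use moralization.

(a) Y has no child in **An**(X,Y), so its only neighbors in M are its parents.

(b) M is a subgraph of M({X,Y} ∪ **S**), so **S** ∩ **An**(X,Y) separates X from Y in M. This set is therefore a d-separator, and by minimality it equals **S**. Once **S** is deleted from M, the node Z is disconnected from at least one of X and Y, say X. The same holds in the subgraph M({X,Z} ∪ **S**), so Z ⫫ X | **S**. ∎

Call H *sound* if it contains the skeleton of G and every arrow X→Y of H satisfies Y ∉ **An**(X). In a sound H we have **Pa**(Y) ⊆ **P**(Y), and therefore

(∗) if X is confirmed for Y and Y ∉ **An**(X), then X ∈ **Pa**(Y).

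Otherwise **Pa**(Y) would be among the sets tested and rejected, contrary to Lemma 2(a).

**Lemma 3:** H is sound throughout the run.

*Proof.* The initial graph is sound. Thinning preserves soundness, since nodes adjacent in G have no separator. Now apply a rule to a sound H. By Lemma 1(b), we may use Lemma 2(b) for every **S**_XY.

- **R0.** The two dependencies give Z ∉ **An**(X,Y).
- **R1.** We have Z ∈ **An**(X,Y) and Z ∉ **An**(X). So Z ∈ **An**(Y), and Y ∉ **An**(Z) because G is acyclic.
- **R2.** By (∗), X ∈ **Pa**(Z) or Z ∈ **Pa**(Y). Then Y ∈ **An**(X) would give Y ∈ **An**(Z) or Z ∈ **An**(X), respectively, contradicting the other arrow.
- **R3.** We have Z ∈ **An**(X,Y) and W ∉ **An**(X,Y). So W ∉ **An**(Z). ∎

*The skeleton is correct.* Take an edge of the output and name its ends so that X ∈ **P**(Y) and Y ∉ **An**(X). This is possible by soundness if the edge is directed, and by acyclicity of G if it is not. Lemma 1(a) and (∗) give X ∈ **Pa**(Y). So the output has exactly the skeleton of G, and its arrows agree with G.

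*The directions are correct.* The data is equally faithful to every DAG with the same d-separations as G. The output arrows thus agree with all these DAGs, and so belong to the pattern.

Conversely, let X and Y be non-adjacent neighbors of Z. Since **S**_XY blocks the path X, Z, Y in G, we have Z ∉ **S**_XY exactly when this path is a V-structure. In that case the premises of R0 hold, as adjacent nodes are always dependent. So the output has every V-structure directed.

Now follow the completion by M1–M3 one step at a time, assuming that its earlier arrows are in the output. At an M1 or M3 step, the triplet X, Z, Y is not a V-structure, so Z ∈ **S**_XY. At an M2 step, Lemma 1(a) supplies the confirmation. If the edge in question were undirected in the output, R1, R3 or R2 would still apply. It is therefore directed, in agreement with G. Hence the output contains every arrow of the pattern. ∎

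## 4 COUNTEREXAMPLES

This section is not used in the proof. It shows that the proposition becomes false if either side condition is deleted. All CI tests are answered correctly.

### 4.1 V-STRUCTURES WITHOUT THE DEPENDENCE CHECK

Suppose R0 requires only Z ∉ **S**_XY and is applied before the inductive rules, as in PC. Let G have the edges

1→2, 1→3, {1,4}→5, {2,3,4}→6, {2,3,6}→7.

**Order 0.** Thinning removes the edges between 4 and each of 1, 2, 3. The V-structures direct all edges from {1,2,3,4} into **D** = {5,6,7}. The ancestor calls remove 2—3 given {1} and direct nothing.

**Order 1, on {5,6,7}.** The edges 2→5 and 3→5 are removed given {1}. The remaining false edges join the pairs (1,6), (1,7), (4,7), (5,6) and (5,7), none of which has a separator of size one. The triplets 2, 6, 5 and 2, 7, 5 give 5→6 and 5→7. Every other node now points into both 6 and 7, so no rule directs 6—7, and **D** = {6,7}.

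**Order 2, on {6,7}.** For node 6, examine parent 1 before parent 5. The edge 1→6 is removed given {2,3}. The edge 5→6 then survives, because no two of the nodes 2, 3, 4, 7 block all of

5←1→2→6, 5←1→3→6, 5←4→6.

For node 7, examine parent 5 before parent 1. Remove 5→7 given {1,4}, and then 1→7 given {2,3}. The edge 4→7 survives, because a separator of 4 and 7 must contain 6, and hence also 2 and 3.

The only triplet with non-adjacent ends that involves 6—7 is now 5, 6, 7. Since 6 ∉ {1,4}, the unchecked rule directs 7→6, against G. From then on 6 ∉ **P**(7), so the false edge 4→7 is never removed. This happens whether or not the inductive step is deferred.

The check in R0 prevents the error, because 5 ⫫ 6 | {1,4}. The same independence shows that an edge with a separator of size two can survive the tests of order two.

### 4.2 THE INDUCTIVE STEP WITHOUT CONFIRMATION

Keep R0 but replace R2 by M2. Let G consist of 1→4←2→5←3 and 4→6. Order 0 removes the edges joining (1,2), (1,3), (2,3), (1,5), (3,4) and (3,6).

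Apply R0 first to the triplet 6, 5, 3 and then to 5, 4, 1. This gives 6→5→4, two sound arrows on false edges. Nodes 4 and 6 have the same other neighbors, so R0 and R1 leave 4—6 undirected. M2 then directs 6→4, reversing a true edge.

## 5 DISCUSSION

The proof never determines which false edges remain at a given order, and it needs no correctness statement for sub-structures. The recursion enters only through Lemma 1, and the d-separation resolution does not enter at all. The argument for the skeleton applies unchanged to any procedure that directs undirected edges and keeps H sound.

The proposition places no restriction on the graph or on the order of tests. It does not cover RAI with the unmodified PC rules, for which Section 4 shows the statement to be false. We have not determined whether a particular test order and a particular treatment of conflicting arrows would make those rules safe.

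The side conditions cost little. Confirmation needs no new tests. R0 needs at most two tests per triplet, with a condition set already used. Even these can be avoided by leaving a triplet to the closing pass, when the skeleton is correct and both dependencies hold automatically.

## References

Claassen, T. & Heskes, T. A logical characterization of constraint-based causal discovery. *Twenty-Seventh Conf. on Uncertainty in Artificial Intelligence*, 2011.

Colombo, D., Maathuis, M. H., Kalisch, M. & Richardson, T. S. Learning high-dimensional directed acyclic graphs with latent and selection variables. *Annals of Statistics*, 40:294-321, 2012.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N. & Leimer, H.-G. Independence properties of directed Markov fields. *Networks*, 20:491-505, 1990.

Meek, C. Causal inference and causal explanation with background knowledge. *Eleventh Conf. on Uncertainty in Artificial Intelligence*, pages 403-410, 1995.

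Rohekar, R. Y., Gurwicz, Y., Nisimov, S., Koren, G. & Novik, G. Bayesian structure learning by recursive bootstrap. arXiv:1809.04828, 2018.

Spirtes, P. An anytime algorithm for causal inference. *Eighth Int. Workshop on Artificial Intelligence and Statistics*, 2001.

Spirtes, P., Glymour, C. & Scheines, R. *Causation, Prediction, and Search*, 2nd edition, MIT Press, 2000.

Tian, J., Paz, A. & Pearl, J. Finding minimal d-separators. UCLA Technical Report R-254, 1998.

Wienöbst, M. & Liśkiewicz, M. Recovering causal structures from low-order conditional independencies. *Thirty-Fourth AAAI Conf. on Artificial Intelligence*, 2020.

Yehezkel, R. & Lerner, B. Recursive autonomy identification for Bayesian network structure learning. *Tenth Int. Workshop on Artificial Intelligence and Statistics*, pages 429-436, 2005.

Yehezkel, R. & Lerner, B. Bayesian network structure learning by recursive autonomy identification. *Journal of Machine Learning Research*, 10:1527-1570, 2009.
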